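# A sharp threshold for global optimization on product domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-coordinate Frank-Wolfe methods have a well developed local theory for non-convex problems on product domains, but their use for global optimization has been heuristic. We determine how strongly the blocks may be coupled before global optimization becomes intractable, when the linear term is random. Let λ be the largest total coupling of one variable with the others, and let φ bound the densities of the linear coefficients. On a box the threshold is exactly φλ = 1. Below it, with high probability, the global minimizer of a non-convex quadratic is computed exactly and certified in quasi-polynomial time, on every interaction graph. Above it, even approximation is NP-hard, for every noise law with finite mean and maximal density φ. For products of simplices of bounded size, with bounded noise, we locate the threshold up to a constant factor. The underlying method encloses all global minimizers at a geometric rate and allows arbitrary continuous block objectives.

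## 1 Introduction

This paper is about the global solution of

$$\min_{x\in\mathcal C}\ f_b(x):=\sum_{i=1}^m f_i(x^{(i)})+g(x)+\langle b,x\rangle,\qquad \mathcal C=\mathcal C_{(1)}\times\dots\times\mathcal C_{(m)}. \tag{1}$$

The sets $\mathcal C_{(i)}\subset[0,1]^{n_i}$ are nonempty, compact and convex, with $n_i\le l$ and $\sum_i n_i=n$. The functions $f_i$ are only assumed continuous. The coupling term $g$ is continuously differentiable on $[0,1]^n$, and for some symmetric nonnegative matrix $L$,

$$|\partial_jg(x)-\partial_jg(y)|\le\sum_kL_{jk}|x_k-y_k|. \tag{2}$$

We call $\lambda=\max_j\sum_kL_{jk}$ the *coupling strength*.

The main example is the quadratic objective

$$f_b(x)=\tfrac12x^\top Qx+\langle c+b,x\rangle \tag{3}$$

with $Q$ symmetric, on a box or on a product of standard simplices (Multi-StQP). The diagonal blocks of $Q$ go into the $f_i$. Hence λ is the largest absolute row sum of $Q$ outside these blocks.

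Block-coordinate Frank-Wolfe (FW) methods [12, 14] are a standard tool on such domains. For non-convex objectives, Bomze, Rinaldi and Zeffiro [6] proved local linear convergence and active set identification. They also embedded their methods in multistart and basin hopping schemes, in order to search for global solutions of randomly generated, weakly coupled Multi-StQPs. This raises a question that local theory cannot answer: when does weak coupling make the global problem tractable?

Weak coupling alone does not. Scaling a Max-Cut instance makes λ as small as we like, and for general quadratic programs even finding a local minimizer is NP-hard [1]. We therefore follow the smoothed model of [5, 17] and take the vector $b$, the *tilt*, to be random. All other data are arbitrary.

**Assumption 1.** The components of $b$ are independent and have densities bounded by φ.

Known exact methods use other kinds of structure, such as treewidth conditions [7] or low rank [11]. Smoothed analyses of local search [4] concern local optima. Exponential decay of sensitivity in nonlinear programs [15] is also a local statement, which assumes second-order conditions at a given solution.

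The closest earlier work is by Gamarnik, Goldberg and Weber [9]. For random decision networks with finite action sets and bounded degree, they give sufficient conditions under which a cavity recursion finds near-optimal solutions. Such recursions over self-avoiding walks go back to Weitz [19]. His result and that of Sly [16] give a sharp threshold for approximate counting, which is the model for the threshold proved here.

Our results are the following.

- **Enclosure of the global minimizers.** On a box with $\varphi\lambda<1$, we compute intervals that always contain the components of every global minimizer. Their expected length decays geometrically in the recursion depth. The same holds for general convex blocks when $\varphi\lambda$ is below a constant that does not depend on $m$ or on the $f_i$.
- **Exact solution.** For (3), the intervals identify the optimal face. This gives the exact global minimizer in quasi-polynomial time, with high probability. The time is polynomial in two subclasses.
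- **Matching hardness.** On a box, the problem is NP-hard whenever $\varphi\lambda$ is allowed to equal a fixed constant larger than 1. For Gaussian noise of standard deviation σ, the transition is at $\lambda=\sqrt{2\pi}\,\sigma$.

We are not aware of an earlier sharp threshold for the smoothed complexity of global optimization.

The main new step is an averaging inequality. If the derivative of a function of one variable is known up to an error, then a random tilt locates its global minimizer up to φ times the *integral* of that error, in expectation. No convexity is involved, and the constant is exact. Averaging over one random coefficient at a time is familiar from localization theory [2], and the order argument behind our intervals is that of Topkis [18].

Section 2 presents the method and Section 3 its convergence properties. Section 4 treats identification and exact solution, and Section 5 treats hardness. Section 6 lists what remains open. All proofs are in the appendix.

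### 1.1 Notation

The indices $i,i'$ denote blocks and $j,k$ denote coordinates; $i(j)$ is the block containing $j$. The length of an interval $J$ is $|J|$, and $\|\cdot\|$ is the Euclidean norm. The *interaction graph* joins distinct $j$ and $k$ when $L_{jk}>0$.

The realization of $b$ is part of the input. We count real arithmetic operations, derivatives of $g$, and calls to the block oracles described below. For (3) with $l$ fixed, an oracle call takes constant time, by enumeration of faces.

## 2 A recursive enclosure method

We first describe the method for the auxiliary problem

$$\min_{u\in U}\ \sum_jF_j(u_j)+G(u)+\langle b,u\rangle,\qquad U=U_1\times\dots\times U_n. \tag{4}$$

Each $U_j$ is a closed interval of length $R$, and each $F_j$ is continuous. The function $G$ is continuously differentiable and satisfies (2) with a nonnegative matrix Λ in place of $L$. None of these data depend on $b$. The oracle returns a minimizer and the minimum value of $F_j$ plus a linear function over a subinterval.

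Fix a tolerance $\zeta>0$, and split each $U_j$ into closed *cells* of length η. A *pinning* $P$ is a set of coordinates, each with an assigned cell. A point is a *$P$-minimizer* if its pinned coordinates lie in their cells and it minimizes (4) globally once those coordinates are held fixed. For $P=\emptyset$ these are the global minimizers.

---

**Algorithm 1.** $\mathrm{ENC}(j,P,d)$, for $j\notin P$

1. If $d=0$, return $U_j$.
2. For each cell $I$ of $U_j$:
   - Let $P'$ be $P$ with $j$ pinned to $I$. For $k\in P'$, let $J_k$ be the cell of $k$.
   - For $k\notin P'$, let $J_k=\mathrm{ENC}(k,P',d-1)$ if $\Lambda_{jk}>0$, and $J_k=U_k$ otherwise.
   - Compute $\partial_jG$ at the center of $\prod_kJ_k$ with error at most ζ. Call the result $\gamma_I$.
   - On $I$, set $\gamma^\pm=\gamma_I\pm\big(2\zeta+\tfrac12\sum_k\Lambda_{jk}|J_k|\big)$.
3. Set $\Phi^\pm(t)=F_j(t)+\int_{\min U_j}^t\gamma^\pm$.
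4. Let $\underline t$ minimize $\Phi^+(t)+b_jt$ over $U_j$, and let $\overline t$ minimize $\Phi^-(t)+b_jt$ over $U_j$.
5. Return $[\underline t,\overline t]$.

---

Step 2 brackets the slope of the optimal value as a function of $u_j$. Step 4 turns the two slope bounds into bounds on the minimizer. All subroutines are deterministic. When $\mathcal C=[0,1]^n$ with scalar blocks, we apply the algorithm to (1) directly.

### 2.1 Blocks of higher dimension

For general blocks we assume $|b_j|\le B$ for all $j$, and we replace (1) by a smooth problem on a box. The construction is a blockwise form of the Lasry–Lions regularization [13].

Let $p_i$ be the convex envelope of $f_i+B\|\cdot\|^2$ on $\mathcal C_{(i)}$, and put $p(x)=\sum_ip_i(x^{(i)})$. Define

$$G(u)=\min_{x\in\mathcal C}\ \big\{p(x)+g(x)-B\|x\|^2+2B\|x-u\|^2\big\}. \tag{5}$$

We run Algorithm 1 with this $G$, with $F_j=0$, and with $U_j=[-\frac14,\frac54]$. The $j$-th output interval is then shifted by $b_j/(4B)$.

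The envelopes $p_i$ are never formed. Derivatives of $G$ are obtained by the FW method, whose linear subproblem splits into the block oracles

$$h\ \mapsto\ \operatorname*{argmin}_{y\in\mathcal C_{(i)}}\ \{f_i(y)+B\|y\|^2+\langle h,y\rangle\}. \tag{6}$$

## 3 Convergence analysis

We say that intervals $J_1,\dots,J_n$, computed from $b$, form an *ε-enclosure* if two conditions hold:

- for every $b$, all global minimizers of (1) lie in $\prod_jJ_j$;
- $\mathbb E|J_j|\le\varepsilon$ for every $j$.

Throughout, $0<\varepsilon\le\frac12$.

**Theorem 1.** *Let Assumption 1 hold, let every block be $[0,1]$, and let $\varphi\lambda\le\theta$ with $0<\theta<1$. Put $d=\lceil\log(2/\varepsilon)/\log(1/\theta)\rceil$. Then Algorithm 1 computes an ε-enclosure in $(nd/\varepsilon)^{O(d)}$ operations.*

**Theorem 2.** *Let Assumption 1 hold, with $|b_j|\le B$ for all $j$. Suppose that for some $\theta\in(0,\frac12]$,*

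$$12\,l^2\,(12\,l\varphi B)^{l-1}\,\varphi\lambda\le\theta. \tag{7}$$

*Put $d=1+\log(1/\varepsilon)/\log(1/\theta)$. Then the method of Section 2.1 computes an ε-enclosure in $(n/\varepsilon)^{O(d)}$ operations. The implied constant depends only on $l$ and $\varphi B$.*

The product $\varphi B$ describes the shape of the noise and not its size. It equals $\frac12$ for uniform noise on $[-B,B]$.

**Remark 1.** Neither theorem restricts the curvature of the $f_i$ or their number of local minimizers. The noise has to compete with the coupling only, and may be arbitrarily small compared with the $f_i$.

**Remark 2.** Local methods can fail far below the threshold. Take $f_i=0$ and $g(x)=-\lambda\sum_kx_{2k-1}x_{2k}$, with $0<\lambda<1$ fixed and $b$ uniform on $[0,1]^n$. Almost surely the origin is a strict local minimizer and is optimal in each block separately. However, each pair prefers $(1,1)$ with probability $\lambda^2/2$. The origin is therefore globally optimal only with exponentially small probability.

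**Remark 3.** In Theorem 1, the interval $J_j$ depends only on data within distance $d$ of $j$ in the interaction graph. On graphs of bounded degree, the number of oracle calls per variable is thus independent of $n$.

## 4 Active set identification

For quadratic objectives, an enclosure of inverse polynomial length determines the optimal face. Let $\bar q=\max_{j,k}|Q_{jk}|$. For a failure probability $\pi\in(0,\frac12]$, put

$$\Xi=\frac{n(1+\varphi)(1+\bar q)}{\pi},\qquad d=1+\frac{\log\Xi}{\log(1/\theta)}.$$

**Theorem 3.** *Consider (3), either on $[0,1]^n$ under the assumptions of Theorem 1, or on a product of standard simplices under the assumptions of Theorem 2. There is a deterministic algorithm that uses $(d\,\Xi)^{O(d)}$ operations and has the following properties.*

- *It either reports failure or returns a point $x_*$.*
- *A returned point is always the unique global minimizer, and it satisfies strict complementarity.*
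- *Failure has probability at most π.*

*For simplices, the implied constant depends on $l$ and $\varphi B$.*

**Remark 4.** For fixed θ the bound is $\Xi^{O(\log\Xi)}$. It is polynomial if $\theta\le\Xi^{-a}$ for a fixed $a>0$. The test matrices of [6] are block diagonal up to a Gaussian matrix scaled by $1/(2m^2)$. For fixed $l$ they have $\lambda=O(1/m)$ with high probability. After a uniform tilt of size $m^{-1/2}$, such problems are therefore solved globally in polynomial time, with high probability.

When a minimizer is attained at a vertex, cells are unnecessary and the discrete recursion of [9, 19] applies. Averaging over the tilt as in Theorem 1 then gives polynomial time all the way to the threshold.

**Proposition 1.** *Consider (3) under the assumptions of Theorem 1. Suppose that $Q_{jj}\le0$ for all $j$, and that the interaction graph has degree at most $\Delta$, where $\Delta\ge2$. Then, with probability at least $1-\pi$, a global minimizer is found and certified in*

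$$O\big(n\Delta^2(n/\pi)^{\log\Delta/\log(1/\theta)}\big)$$

*operations.*

## 5 Hardness above the threshold

The constant 1 in Theorem 1 cannot be increased, even if the noise law is fixed in advance.

**Theorem 4.** *Let ν be a law on $\mathbb R$ with finite mean and a density whose essential supremum is $\varphi<\infty$. Let $\lambda>1/\varphi$. Then there are constants $\kappa>0$ and Δ for which the following task is NP-hard, under randomized reductions that draw samples from ν.*

*The input is a problem (3) on $[0,1]^n$ with $Q_{jj}\le0$, degree at most Δ and coupling strength at most λ. The $b_j$ are independent with law ν. The task is to return, with probability at least $3/4$, a feasible point $x$ with $f_b(x)\le\min f_b+\kappa n$.*

These instances belong to the class of Proposition 1, apart from the value of $\varphi\lambda$. On this class the complexity therefore passes from polynomial to NP-hard at $\varphi\lambda=1$.

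The proof uses mean-field ferromagnets as two-state gadgets. Gadgets of this kind are known from hardness results for sampling [8, 16].

**Remark 5.** For fixed $l\ge2$ and $\varphi B$, condition (7) says that $\lambda/B$ is below a constant. This order is the correct one for Multi-StQP.

To see this, give all but two coordinates of each simplex a prohibitive linear cost, and let the coupling involve only the first coordinate of each block. Exact minimization is then a box problem whose tilts are differences of two components of $b$. If these components have a common law on $[-B,B]$, the density of their difference has essential supremum at least $1/(4B)$. By Theorem 4, the problem is hard for $\lambda>4B$.

## 6 Conclusions

For randomly tilted problems on a box, the ratio between coupling and noise decides whether global optimization is tractable, and the critical value is $\varphi\lambda=1$. On products of simplices of bounded size the same ratio is decisive, up to a constant.

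Two questions are not settled here. First, for fixed $\varphi\lambda<1$ our general running time is quasi-polynomial. We prove polynomial time only in the cases of Remark 4 and Proposition 1. Second, the constant in (7) deteriorates quickly with $l$, and we do not know the exact threshold for larger blocks. The results concern complexity, and we make no claim about the practical speed of Algorithm 1.

## 7 Appendix

### 7.1 Proofs of the enclosure results

The first lemma is deterministic.

**Lemma 1.** *The interval $\mathrm{ENC}(j,P,d)$ contains the $j$-th component of every $P$-minimizer. It does not depend on the components $b_k$ with $k\in P$.*

*Proof.* The second claim follows by induction on $d$, since a call reads only $b_j$ and the outputs of its subcalls.

We also prove the first claim by induction, the case $d=0$ being trivial. Let $v$ be a $P$-minimizer. Let $V(t)$ be the minimum of

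$$G(u)+\sum_{k\notin P\cup\{j\}}\big(F_k(u_k)+b_ku_k\big)$$

over $u\in U$ with $u_P=v_P$ and $u_j=t$. Put $\Phi=F_j+V$. Then $v_j$ minimizes $\Phi(t)+b_jt$.

The function $V$ is a minimum of uniformly Lipschitz functions of $t$, so it is Lipschitz. Suppose that it is differentiable at an interior point $t$ of a cell $I$, and let $u$ attain $V(t)$. Varying only $u_j$ gives a differentiable upper bound on $V$ that is tight at $t$. Hence $V'(t)=\partial_jG(u)$.

The point $u$ is a $P'$-minimizer, so $u\in\prod_kJ_k$ by induction. It follows that

$$|V'(t)-\gamma_I|\le\zeta+\tfrac12\sum_k\Lambda_{jk}|J_k|.$$

Thus $\gamma^-+\zeta\le V'\le\gamma^+-\zeta$ almost everywhere. Both $\Phi^+-\Phi$ and $\Phi-\Phi^-$ are therefore strictly increasing.

If $v_j<\underline t$, then

$$\Phi^+(v_j)+b_jv_j-\Phi^+(\underline t)-b_j\underline t\ <\ \Phi(v_j)+b_jv_j-\Phi(\underline t)-b_j\underline t\ \le\ 0.$$

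This contradicts the choice of $\underline t$. The inequality $v_j\le\overline t$ follows in the same way. ∎

Next comes the averaging inequality.

**Lemma 2.** *Under Assumption 1, for a fixed pinning $P$ and $d\ge1$,*

$$\mathbb E\big[\,\overline t-\underline t\ \big|\ (b_k)_{k\ne j}\big]\le\varphi\int_{U_j}(\gamma^+-\gamma^-).$$

*Proof.* The coordinate $j$ is pinned in all subcalls. By Lemma 1, the functions $\gamma^\pm$ do not depend on $b_j$.

Fix the other components of $b$. Write $S=\int_{U_j}(\gamma^+-\gamma^-)$ and

$$\psi^\pm(\beta)=\min_{t\in U_j}\{\Phi^\pm(t)+\beta t\}.$$

These functions are concave and Lipschitz. At almost every β both minimizers are unique, and

$$(\psi^+)'(\beta)=\underline t(\beta),\qquad(\psi^-)'(\beta)=\overline t(\beta).$$

Since $0\le\Phi^+-\Phi^-\le S$, we also have $0\le\psi^+-\psi^-\le S$. For every $T>0$ this gives

$$\int_{-T}^T(\overline t-\underline t)\,d\beta=(\psi^+-\psi^-)(-T)-(\psi^+-\psi^-)(T)\le S.$$

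The integrand is nonnegative by Lemma 1. Let $T\to\infty$ and use the bound φ on the density of $b_j$. ∎

Give a step from $j$ to $k\ne j$ the weight $w_{jk}=\varphi R\Lambda_{jk}$. The weight of a walk is the product of the weights of its steps. Let $W_s(j)$ be the total weight of the self-avoiding walks with $s$ steps that start at $j$, so that $W_0(j)=1$.

**Lemma 3.** *Put $\tau=\varphi R\,\big(4\zeta+\eta\max_j\sum_k\Lambda_{jk}\big)$. Then*

$$\mathbb E\,|\mathrm{ENC}(j,\emptyset,d)|\le R\,W_d(j)+\tau\sum_{s<d}W_s(j).$$

*For $d\ge1$, all $n$ intervals are computed with $(2nR/\eta)^{O(d)}$ operations and approximate derivatives of $G$.*

*Proof.* For a set $A$ of coordinates with $j\notin A$, let $e_d(j,A)$ be the largest value of $\mathbb E|\mathrm{ENC}(j,P,d)|$ over the pinnings $P$ of $A$.

On each cell we have $\gamma^+-\gamma^-=4\zeta+\sum_k\Lambda_{jk}|J_k|$, and $|J_k|=\eta$ for pinned $k$. The cells are deterministic and have total length $R$. Lemma 2 therefore gives

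$$e_d(j,A)\le\tau+\sum_{k\notin A\cup\{j\}}w_{jk}\,e_{d-1}(k,A\cup\{j\}).$$

Iterating this inequality from $e_0=R$ proves the bound. The operation count holds because each call handles $R/\eta$ cells, with fewer than $n$ subcalls per cell. ∎

*Proof of Theorem 1.* Here $R=1$ and $\Lambda=L$, so $W_s(j)\le\theta^s$. Choose $1/\eta=\lceil4d/\varepsilon\rceil$ and $\zeta=\eta/(4\varphi)$. Then $\tau\le2\eta\le\varepsilon/(2d)$.

Lemma 3 bounds each expected length by $\theta^d+d\tau\le\varepsilon$ and gives the operation count. Containment is Lemma 1. ∎

For general blocks we need three properties of the function (5).

**Lemma 4.** *Assume $l\lambda\le B$.*

*(a) If $x_*$ solves (1), then $x_*-b/(4B)$ minimizes $G(u)+\langle b,u\rangle$ over $\mathbb R^n$.*

*(b) The function $G$ is continuously differentiable and satisfies (2) with the matrix*

$$\Lambda_{jk}=4B\,\mathbf 1[j=k]+8B\big(\mathbf 1[i(j)=i(k)]+M_{i(j)i(k)}\big),$$

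*where $M$ is a nonnegative $m\times m$ matrix with row sums at most $l\lambda/B$.*

*(c) The gradient $\nabla G(u)$ is obtained with error at most $B\eta$ by $\lceil192n/\eta^2\rceil$ FW iterations. Each iteration makes one call (6) per block.*

*Proof.* Since $L$ is symmetric, $\|L\|_2\le\lambda\le B$. Hence $\nabla g$ is $B$-Lipschitz.

(a) Put $\tilde f_b(x)=p(x)+g(x)-B\|x\|^2+\langle b,x\rangle$. Clearly $\tilde f_b\le f_b$.

Every $x\in\mathcal C$ is the mean of a finitely supported random point $X\in\mathcal C$ with

$$\mathbb E\sum_i\big(f_i(X^{(i)})+B\|X^{(i)}\|^2\big)=p(x).$$

The function $\tilde f_b-p$ is concave, so Jensen's inequality gives $\tilde f_b(x)\ge\mathbb Ef_b(X)\ge f_b(x_*)$. Hence $x_*$ minimizes $\tilde f_b$.

The minimum of $2B\|x-u\|^2+\langle b,u\rangle$ over $u$ is $\langle b,x\rangle-\|b\|^2/(8B)$, attained at $u=x-b/(4B)$. Exchanging the minimizations over $x$ and $u$ proves (a).

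(b) Up to a term independent of $x$, the objective in (5) is $p+q_u$, where

$$q_u(x)=g(x)+B\|x\|^2-4B\langle u,x\rangle.$$

The function $q_u$ is $B$-strongly convex and has a $3B$-Lipschitz gradient. So the minimizer $x(u)$ is unique, and Danskin's theorem gives $\nabla G(u)=4B(u-x(u))$.

In block $i$, the optimality condition at $x=x(u)$ reads

$$4Bu^{(i)}-2Bx^{(i)}-\nabla g(x)^{(i)}\in\partial p_i(x^{(i)}),$$

where $p_i=+\infty$ outside $\mathcal C_{(i)}$.

For two points $u,v$, put $\xi_i=\|x(u)^{(i)}-x(v)^{(i)}\|$. Let $\hat L_{ii'}$ be the sum of the entries of $L$ in block $(i,i')$. The rows of $\hat L$ sum to at most $l\lambda$. Monotonicity of $\partial p_i$ and (2) yield

$$2B\xi_i\le4B\|u^{(i)}-v^{(i)}\|+\sum_{i'}\hat L_{ii'}\xi_{i'}.$$

Set $M=\sum_{r\ge1}(\hat L/2B)^r$. Its row sums are at most $l\lambda/B$, and iterating the last inequality gives

$$\xi_i\le2\sum_{i'}\big(\mathbf 1[i=i']+M_{ii'}\big)\|u^{(i')}-v^{(i')}\|.$$

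Bounding each block norm by the corresponding $\ell_1$ norm proves (b).

(c) Apply the FW method with step sizes $2/(t+2)$ to $\sum_iz_i+q_u(x)$, over the product of the compact convex sets

$$\operatorname{conv}\{(y,\,f_i(y)+B\|y\|^2):y\in\mathcal C_{(i)}\}.$$

Here $z_i$ is the last coordinate in the $i$-th set. The linear subproblems are those in (6), and the curvature constant is at most $3Bn$.

By [10, Theorem 1], the objective error after $t\ge1$ iterations is at most twice the curvature constant divided by $t+2$. Since $z_i\ge p_i(x^{(i)})$ at feasible points, strong convexity gives

$$\|x_t-x(u)\|^2\le\frac{12n}{t+2}.$$

For the stated number of iterations, $\|x_t-x(u)\|\le\eta/4$. ∎

*Proof of Theorem 2.* A density on $[-B,B]$ that is bounded by φ forces $\varphi B\ge\frac12$. Thus (7) implies $l\lambda\le B$, and Lemma 4 applies.

The point in Lemma 4(a) lies in $U=[-\frac14,\frac54]^n$. By Lemma 1, the shifted intervals contain every solution of (1).

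We now estimate the walks. With $R=\frac32$, each weight $w_{jk}$ splits into two parts:

- a *strong* part, $12\varphi B\,\mathbf 1[i(j)=i(k)]$;
- a *weak* part, $12\varphi B\,M_{i(j)i(k)}$, whose sum over $k$ is at most $\omega=12l^2\varphi\lambda$.

Expand the weight of each walk by labelling its steps strong or weak. A run of strong steps stays in one block. By self-avoidance it has at most $l-1$ steps. The total weight of all such runs from a given coordinate, including the empty run, is at most

$$\sum_{r=0}^{l-1}\big(12(l-1)\varphi B\big)^r\le(12\,l\varphi B)^{l-1}=:A.$$

By (7), $A\omega\le\theta$. The labelled self-avoiding walks from $j$ with exactly $r$ weak steps thus have total weight at most $A^{r+1}\omega^r\le A\theta^r$. Moreover, such a walk with $lr$ steps has at least $r$ weak steps. Since $\theta\le\frac12$, we obtain

$$\sum_sW_s(j)\le2A,\qquad W_{lr}(j)\le2A\theta^r.$$

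The rows of Λ sum to at most $20lB$. With $\zeta=B\eta$ we get $\tau\le36\,l\varphi B\eta$.

Run Algorithm 1 to depth $lr$, where $r=\lceil\log(6A/\varepsilon)/\log(1/\theta)\rceil$. Take the largest admissible mesh $\eta\le\varepsilon/(144\,lA\varphi B)$. Lemma 3 bounds the expected lengths by $3A\theta^r+2A\tau\le\varepsilon$. The operation count follows from Lemma 3 and Lemma 4(c). ∎

### 7.2 Proofs of the exactness results

We identify $[0,1]$ with a standard simplex through $t\mapsto(t,1-t)$, letting the objective depend on the first coordinate only. Both domains in Theorem 3 are then products of simplices, with $l=2$ for the box. Define the multipliers

$$\mu_j(x)=\partial_jf_b(x)-\min_{k:\,i(k)=i(j)}\partial_kf_b(x).$$

At a minimizer, $x_j\mu_j(x)=0$. Call $j$ *$r$-degenerate* at $x$ if $x_j\le r$ and $\mu_j(x)\le r$. The next lemma is a continuous analogue of the isolation argument in [5].

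**Lemma 5.** *Let $0<r\le1/(2l)$ and fix $j$. The probability that $j$ is $r$-degenerate at some global minimizer is at most $\varphi(2+8\bar q)r$.*

*Proof.* Condition on all components of $b$ except the one acting on $x_j$. Up to a constant, the objective is $q(x)+\beta x_j$, where $q$ is a fixed quadratic and β has density at most φ. For the coordinate $1-t$ of a box block, β is minus the corresponding component of $b$.

Let $V(\beta)$ be the optimal value. Suppose that $j$ is $r$-degenerate at minimizers $x$ and $x'$ belonging to parameters $\beta<\beta'$. Put $D=\beta'-\beta$. Evaluating the second objective at $x$ gives

$$V(\beta')\le V(\beta)+Dr.$$

The block of $j$ contains a coordinate $k$ with $x'_k\ge1/l\ge2r$. Then $k\ne j$, and the multiplier of $k$ at $x'$ is zero. Evaluating the first objective at the feasible point $x'+2r(e_j-e_k)$ gives

$$V(\beta)\le V(\beta')+2r(r-D)+8\bar qr^2.$$

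Adding the two inequalities yields $D\le(2+8\bar q)r$. All bad values of β therefore lie in an interval of this length. ∎

*Proof of Theorem 3.* Set

$$\rho=\min\Big\{\frac1{4l},\ \frac{\pi}{8n\varphi(2+8\bar q)}\Big\},\qquad\delta=\frac{\rho}{1+2\bar qn},\qquad\varepsilon=\frac{\pi\delta}{2n}.$$

Compute an ε-enclosure by Theorem 1 or 2, and let $\hat x$ be its center. This takes $(d\,\Xi)^{O(d)}$ operations. Report failure unless both of the following tests succeed:

1. Every interval has length at most δ.
2. Every $j$ satisfies $\hat x_j>\rho$ or $\mu_j(\hat x)>\rho$.

If the first test succeeds, every global minimizer $x$ satisfies

$$|x_j-\hat x_j|\le\rho,\qquad|\mu_j(x)-\mu_j(\hat x)|\le2\bar qn\delta\le\rho. \tag{8}$$

If the second test also succeeds, every global minimizer has support $S=\{j:\hat x_j>\rho\}$ and positive multipliers outside $S$.

The Hessian is then positive semidefinite on the directions of the face with support $S$. A null direction would lead from a minimizer, at constant objective value, to a minimizer with smaller support. So the Hessian is positive definite on these directions. The global minimizer is therefore unique, and it is the only stationary point on the affine hull of the face. We compute it from a linear system.

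By Markov's inequality, the first test fails with probability at most $n\varepsilon/\delta=\pi/2$. If only the second test fails, (8) shows that some coordinate is $2\rho$-degenerate at a global minimizer. There are at most $2n$ coordinates, so by Lemma 5 this has probability at most $\pi/2$. ∎

*Proof of Proposition 1.* The objective is concave in each coordinate, so it suffices to minimize over $\{0,1\}^n$. There the diagonal of $Q$ can be absorbed into $c$. For a set $A$ of coordinates and a deterministic vector $h$, put

$$V(A,h)=\min_{x\in\{0,1\}^A}\ \sum_{j<k}Q_{jk}x_jx_k+\sum_j(h_j+b_j)x_j.$$

Write the minimum with $x_j=1$ minus the minimum with $x_j=0$ as $b_j+D(j,A,h)$.

Let $k_1,\dots,k_r$ be the neighbours of $j$ in $A$. Put $A'=A\setminus\{j\}$ and $h^s=h+\sum_{a\le s}Q_{jk_a}e_{k_a}$. Then $D(j,A,h)=h_j+V(A',h^r)-V(A',h^0)$. Telescoping gives

$$D(j,A,h)=h_j+\sum_{s=1}^r\omega_s\big(b_{k_s}+D(k_s,A',h^{s-1})\big),$$

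where $\omega_s(z)=\min\{0,z+Q_{jk_s}\}-\min\{0,z\}$. The function $\omega_s$ is monotone, and its range has length $|Q_{jk_s}|$.

Evaluate this recursion in interval arithmetic, replacing each $\omega_s$ by its range at depth zero. The interval for $D(j,A,h)$ does not depend on $b_j$. For $y\le y'$ we have

$$\int_{\mathbb R}|\omega_s(\beta+y')-\omega_s(\beta+y)|\,d\beta=|Q_{jk_s}|\,(y'-y).$$

By induction, the interval at depth $d$ has expected length at most $\lambda\theta^d$.

For the full problem, the sign of $b_j+D$ determines the optimal $x_j$. This sign remains undecided only if $-b_j$ lies in the interval, which has probability at most $\theta^{d+1}$. Take $d=\lceil\log(n/\pi)/\log(1/\theta)\rceil$ and apply a union bound. The total cost is $O(n\Delta^{d+1})$. ∎

### 7.3 Proof of the hardness result

Max-Cut is APX-complete on cubic graphs [3]. Consequently there is $\varepsilon_0>0$ such that, for cubic graphs $H$ with $N$ vertices, it is NP-hard to approximate

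$$\mathrm{OPT}(H)=\min_{\sigma\in\{-1,1\}^N}\sum_{uv\in E(H)}\sigma_u\sigma_v$$

within an additive error $\varepsilon_0N$. Put $\delta=\varepsilon_0/4$. All constants below depend only on ν and λ.

*Proof of Theorem 4.*

**Step 1: a function with two wells.** Let $F$ be the distribution function of ν, let χ be its quantile function, and put $\Psi(t)=\int_0^t\chi$ for $t\in[0,1]$. Choose $\lambda'\in(1/\varphi,\lambda)$.

The continuous function $\Psi(t)-\lambda't^2/2$ is not convex. Otherwise $\chi(t)-\lambda't$ would be nondecreasing, so $F$ would be $(1/\lambda')$-Lipschitz. This contradicts $\varphi>1/\lambda'$.

Its convex envelope is therefore affine on some nondegenerate interval, at whose endpoints it touches the function. Subtracting that slope, we find α such that

$$E(t)=\Psi(t)-\tfrac{\lambda'}2t^2+\alpha t$$

has at least two global minimizers on $[0,1]$. Let $E_0$ be the minimum value, and let $t_-<t_+$ be the extreme minimizers.

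Let $s$ be the affine function with $s(t_\pm)=\pm1$, and let $\bar s$ be $s$ clipped to $[-1,1]$. Put $S=\max_{[0,1]}|s|$ and $e(t)=3S|s(t)-\bar s(t)|$.

On the compact set $\{e\ge\delta\}$ we have $E>E_0$. We can thus fix a rational $\gamma>0$ so small that

$$E(t)-\gamma e(t)\ge E_0-\gamma\delta\ \text{ on }[0,1],\qquad\lambda'+3\gamma(s')^2<\lambda. \tag{9}$$

**Step 2: encoding the graph.** For $t\in[0,1]^N$, define

$$\mathcal E(t)=\sum_vE(t_v)+\gamma\sum_{uv\in E(H)}s(t_u)s(t_v).$$

Choosing each $t_v\in\{t_-,t_+\}$ shows that $\min\mathcal E\le NE_0+\gamma\,\mathrm{OPT}(H)$.

For a lower bound, replace $s$ by $\bar s$ in the sum over edges. Since $H$ is cubic, this changes the sum by at most $\sum_ve(t_v)$. The new sum is multilinear in variables from $[-1,1]$, so it is at least $\mathrm{OPT}(H)$. With (9) we obtain

$$\big|\min\mathcal E-NE_0-\gamma\,\mathrm{OPT}(H)\big|\le\gamma\delta N. \tag{10}$$

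**Step 3: the quadratic program.** Give each vertex $v$ a group of $K$ variables $x_{v,1},\dots,x_{v,K}\in[0,1]$, so that $n=KN$. Let $t_v$ be the average of the group, and set

$$f_b(x)=K\Big[\sum_v\big(\alpha t_v-\tfrac{\lambda'}2t_v^2\big)+\gamma\sum_{uv\in E(H)}s(t_u)s(t_v)\Big]+\langle b,x\rangle.$$

Up to a known additive constant, this has the form (3). The Hessian has entries $-\lambda'/K$ within a group and $\gamma(s')^2/K$ between adjacent groups. So its diagonal is negative and the degree is at most $\Delta=4K$. By (9), the coupling strength is less than λ.

For given $t_v$, the term $\sum_ab_{v,a}x_{v,a}$ is minimized by filling the cheapest coordinates first. Its minimum is $K\int_0^{t_v}\chi_v$, where $\chi_v$ is the empirical quantile function of the group. If $F_v$ is the empirical distribution function, then

$$\sup_t\Big|\int_0^t\chi_v-\Psi(t)\Big|\le\int_0^1|\chi_v-\chi|=\int_{\mathbb R}|F_v-F|=:\xi_v.$$

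Pointwise we have $\mathbb E|F_v-F|\le\min\{2F(1-F),K^{-1/2}\}$. The function $F(1-F)$ is integrable because ν has finite mean. By dominated convergence we can fix $K$ with $\mathbb E\xi_v\le\gamma\delta/2$.

The $\xi_v$ are independent and identically distributed. Hence $\sum_v\xi_v\le\gamma\delta N$ with probability tending to 1 as $N\to\infty$. On this event, (10) gives

$$\Big|\frac1K\min f_b-NE_0-\gamma\,\mathrm{OPT}(H)\Big|\le2\gamma\delta N.$$

**Step 4: the reduction.** Put $\kappa=\gamma\delta$. Given $H$, build the instance, sample $b$, and run an algorithm for the task in the theorem. If it succeeds and the event of Step 3 holds, its output $x$ satisfies

$$\Big|\frac{f_b(x)/K-NE_0}{\gamma}-\mathrm{OPT}(H)\Big|\le3\delta N.$$

The construction involves only finitely many real constants. We replace them by fixed rational approximations, close enough to keep the coupling strength below λ and to add at most $\delta N$ to this error.

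For all large $N$, this approximates $\mathrm{OPT}(H)$ within $\varepsilon_0N$ with probability at least $2/3$. The instance has size linear in $N$. ∎
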